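# Optimal ridge penalty cannot stay negative as the sample size grows in a noisy Gaussian model

Claude

*Autonomous unpublished manuscript*

## Abstract

Low-variance predictors regularize the minimum-norm least squares estimator, sometimes so strongly that the optimal ridge penalty is negative. We ask how long this can persist when the data distribution is fixed and the sample size grows. We consider Gaussian predictors of finite total variance and possibly infinite dimension, a linear signal of finite variance, and independent Gaussian noise of positive variance. We prove that such a model can have a non-positive optimal penalty at prescribed sample sizes $n_1<n_2<\dots$ if and only if the ratios $n_{j+1}/n_j$ are unbounded. Thus it is possible at all factorials, with any signal-to-noise ratio $\alpha>0$, and impossible at all powers of two. Over a run of consecutive such sample sizes starting at a large $m$, the implicit ridge penalty falls by a factor of at most $1+\alpha+O(m^{-1/8})$, and $1+\alpha$ is best possible. Some assumption on the predictors is necessary: we construct a bounded non-Gaussian design whose optimal penalty is negative at every sample size.

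## 1 Introduction

Given a predictor matrix $\mathbf X$ with $n$ rows and a response vector $\mathbf y$, the ridge estimator is
$$\hat{\boldsymbol\beta}_\lambda=\mathbf X^\top(\mathbf X\mathbf X^\top+\lambda\mathbf I)^{-1}\mathbf y .$$
Its limit at $\lambda=0$ is the minimum-norm least squares estimator. Let $R_n(\lambda)$ be its squared prediction error, averaged over the training set and the test point. With a fixed number of predictors and enough samples, a small positive penalty always helps (Hoerl and Kennard, 1970). Kobak, Lomond and Sanchez (2020) showed that this can fail when the dimension $p$ is much larger than $n$. Many weak predictors then act as an implicit penalty, which may already be too large.

Their analysis fixes $n$ and lets $p$ grow. Here we fix the model, allow $p=\infty$, and let $n$ grow. Interpolation can be consistent in this setting despite the noise (Bartlett et al., 2020), and the supply of weak predictors never runs out. One might therefore expect that a suitable model stays over-regularized forever.

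We call the optimal penalty *non-positive at $n$* if $R_n(0)\le R_n(\lambda)$ for all $\lambda>0$, and write $\mathcal Z$ for the set of such $n$. We call it *negative at $n$* if, for some $c>0$,
$$R_n(\lambda)\ge R_n(0)+c\min(\lambda,1)\qquad\text{for all }\lambda\ge0 .$$
This combines the positive slope used by Kobak et al. with a comparison against all positive penalties. In all our examples, a negative penalty, clipped to avoid the poles of the estimator, then beats every non-negative one.

A *Gaussian model* has Gaussian predictors of finite total variance, a linear signal of finite variance $\alpha$, and independent standard Gaussian noise. Its coefficient vector need not have finite Euclidean norm. We prove the following.

1. In a Gaussian model, the implicit penalty falls by a factor of at most $1+\alpha+O(m^{-1/8})$ over a run $m,m+1,\dots,N<p$ contained in $\mathcal Z$, for large $m$. The constant $1+\alpha$ is sharp (Theorem 1).
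2. In an infinite-dimensional Gaussian model, a set of sample sizes can lie in $\mathcal Z$ only if an explicit series converges. If consecutive eigenvalues have bounded ratios, convergence is also sufficient, for a suitable signal and up to finitely many sample sizes (Theorem 2).
3. A sequence $n_1<n_2<\dots$ lies in $\mathcal Z$ for some Gaussian model exactly when $n_{j+1}/n_j$ is unbounded. The optimal penalty can then be made negative at every $n_j$, for any $\alpha>0$ (Theorem 3).
4. There is a noisy linear model with bounded, non-Gaussian, infinite-dimensional predictors whose optimal penalty is negative at every $n$ (Theorem 4).

Conditions for the sign of the optimal penalty were obtained by Wu and Xu (2020), Richards et al. (2021) and Patil et al. (2024) in the proportional limit, where the model changes with $n$. Tsigler and Bartlett (2023) proved finite-sample gains from negative penalties for spectra with a large gap, under conditions that depend on $n$. Simon et al. (2024) studied power-law spectra through an approximate risk formula. They found that zero can be the best non-negative penalty if the noise shrinks with $n$, and noted that fixed noise would eventually dominate. To our knowledge, the possible sets of sample sizes for a fixed noisy model with an arbitrary spectrum have not been determined before.

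## 2 Results

### 2.1 Gaussian models and their implicit penalty

We work in the eigenbasis of the predictor covariance. Its eigenvalues are $s_i>0$, their number is $p\le\infty$, and $\sum_i s_i<\infty$. The columns of $\mathbf X$ are $\sqrt{s_i}\,\mathbf z_i$, and
$$\mathbf y=\sum_i\theta_i\mathbf z_i+\boldsymbol\varepsilon,\qquad \sum_i\theta_i^2=\alpha,$$
where $\boldsymbol\varepsilon,\mathbf z_1,\mathbf z_2,\dots$ are independent $\mathcal N(0,\mathbf I_n)$ vectors. Unless stated otherwise, $n<p$. Put
$$\mathbf K=\sum_i s_i\mathbf z_i\mathbf z_i^\top,\qquad \mathbf H=\sum_i s_i^2\mathbf z_i\mathbf z_i^\top,\qquad \mathbf G=(\mathbf K+\lambda\mathbf I)^{-1}.$$
Ridge regression estimates $\theta_i$ by $\hat\theta_i=s_i\mathbf z_i^\top\mathbf G\mathbf y$, and $R_n(\lambda)=1+\sum_i\mathbb E(\hat\theta_i-\theta_i)^2$.

For $\kappa>0$ define
$$a_i=\frac{s_i}{s_i+\kappa},\qquad d_1=\sum_i a_i,\qquad d_2=\sum_i a_i^2,\qquad b=1+\sum_i\theta_i^2(1-a_i)^2 .$$
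Let $\kappa(n,\lambda)$ be the solution of $n=\lambda/\kappa+d_1(\kappa)$. It satisfies $\partial\kappa/\partial\lambda=1/(n-d_2)$. Set
$$\kappa_n=\kappa(n,0),\qquad \Lambda_n=n\kappa_n=\sum_i s_i\big(1-a_i(\kappa_n)\big),\qquad v_n=\frac{d_2(\kappa_n)}{n}.$$
We call $\Lambda_n$ the *implicit penalty*. It is the total variance of the directions too weak to be learned from $n$ samples, with a soft cutoff at $\kappa_n$. The number $v_n\in(0,1)$ measures the cost of interpolating the noise.

We need moments of $\|\mathbf K^{-1}\|$ for arbitrary spectra.

**Lemma 1.** *Let $r\ge1$, $t>0$, and let $k\ge n+4r$ be an integer with $\sum_i\min(1,s_i/t)\ge k$. Then*
$$\big(\mathbb E\|\mathbf K^{-1}\|^r\big)^{1/r}\le\frac{2e^2k}{t(k-n)^2}.$$

*Proof.* Let $\mathbf W$ be a standard $n\times n$ Wishart matrix with $k\ge n+4$ degrees of freedom. By Halko et al. (2011, Proposition 10.4),
$$\mathbb P\Big(\|\mathbf W^{-1}\|\ge \frac{e^2k\,\xi^2}{(k-n+1)^2}\Big)\le\xi^{-(k-n+1)}\qquad(\xi\ge1).$$
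Integrating this tail gives the claimed bound for $t\mathbf W$ in place of $\mathbf K$.

We transfer it by systematic sampling. Lay intervals of lengths $\pi_i=\min(1,s_i/t)$ end to end, and let $I$ index those hit by a uniformly shifted copy of $\mathbb Z$. Then $|I|\ge k$ and $\mathbb P(i\in I)=\pi_i$, so $\mathbf K\succeq t\,\mathbb E_I\sum_{i\in I}\mathbf z_i\mathbf z_i^\top$. The function $\mathbf A\mapsto\|\mathbf A^{-1}\|^r$ is convex and decreasing on positive definite matrices, and Jensen's inequality finishes the proof. ∎

Changing the sign of $\mathbf z_i$ leaves $\mathbf G$ unchanged, so $\mathbb E\hat\theta_i=\theta_is_i\,\mathbb E\,\mathbf z_i^\top\mathbf G\mathbf z_i$. If $\mathbb E\|\mathbf K^{-1}\|^6<\infty$, we can differentiate the risk and obtain
$$R_n'(\lambda)=2\sum_i\theta_i^2s_i\,\mathbb E\,\mathbf z_i^\top\mathbf G^2\mathbf z_i-2\,\mathbb E\,\mathbf y^\top\mathbf G^2\mathbf H\mathbf G\mathbf y. \tag{1}$$
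By Lemma 1, this applies whenever $p\ge n+24$. Dominated convergence then also shows that the clipped penalty $-\min\{t,1/(2\|\mathbf K^{-1}\|)\}$ has risk $R_n(0)-tR_n'(0)+o(t)$ as $t\downarrow0$. This justifies our use of the word "negative".

### 2.2 A case study with random predictors

We start with the augmentation studied by Kobak et al. Take $k$ predictors of variance $1$, each with $\theta_i^2=\alpha/k$. Add $q$ predictors of variance $\tau/q$ that carry no signal.

**Proposition 1.** *Fix $k$, $N$ and $\tau>k/\alpha$. For all large $q$, the optimal penalty is negative at every $n\le N$, and*
$$k+\tau-n\le\Lambda_n\le\tau+k(k+\tau)/n .$$

*Proof.* Let $r(\mu)$ be the risk of the unaugmented model with penalty $\mu$, and let $g_1,\dots,g_k$ be the eigenvalues of its matrix $\mathbf X^\top\mathbf X$. By rotation invariance, $r(\mu)=1+\mathbb E\sum_j(\alpha\mu^2/k+g_j)/(g_j+\mu)^2$. Therefore
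$$\mu^2r'(\mu)=2\Big(\frac\alpha k-\frac1\mu\Big)\,\mathbb E\sum_jg_j\Big(\frac{\mu}{g_j+\mu}\Big)^3,$$
which is bounded away from zero on $[\tau,\infty)$.

Put $\mu=\tau+\lambda$, and let $\mathbf K_0$ be the unaugmented Gram matrix. As $q\to\infty$, we have $\mathbf K\to\mathbf K_0+\tau\mathbf I$ and $\mathbf H\to\mathbf K_0$ in probability. Hence $\mu\mathbf G\to\mu(\mathbf K_0+\mu\mathbf I)^{-1}$ uniformly in $\lambda\ge0$. Also $\|\mu\mathbf G\|\le\max(1,\tau\|\mathbf K^{-1}\|)$, and each moment of this bound stays bounded by Lemma 1. By (1), $\mu^2R_n'(\lambda)\to\mu^2r'(\mu)$ uniformly, which proves negativity.

For $q\ge\tau$, we have $\Lambda_n=k+\tau-\sum_is_ia_i\ge k+\tau-n$. Finally, $\Lambda_n\le\tau+k\kappa_n$ and $\kappa_n\le(k+\tau)/n$. ∎

In this example the implicit penalty falls from about $k+\tau$ to about $\tau$ while remaining too large. The ratio can approach $1+\alpha$. We will show that no covariance and no signal can do better.

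### 2.3 A risk formula that is uniform over all spectra

The standard approximation to the ridge risk is
$$\bar R_n(\lambda)=\frac{b(\kappa)}{1-d_2(\kappa)/n},\qquad\kappa=\kappa(n,\lambda);$$
see Hastie et al. (2022), Cheng and Montanari (2024), and Misiakiewicz and Saeed (2024). We need it in expectation, with one derivative, down to $\lambda=0$, and uniformly in the spectrum and the signal. We prove this version by the usual leave-one-out method, without optimizing the rate.

**Lemma 2.** *Fix $\alpha>0$ and $\delta\in(0,1)$. There are $C$ and $n_0$, depending only on $\alpha$ and $\delta$, such that the following holds. If $\sum_i\theta_i^2\le\alpha$, $n_0\le n<p$, $\lambda\ge0$, and $\kappa=\kappa(n,\lambda)$ satisfies $d_2(\kappa)\le(1-\delta)n$, then*
$$|R_n(\lambda)-\bar R_n(\lambda)|+n\kappa\,|R_n'(\lambda)-\bar R_n'(\lambda)|\le Cn^{-1/8}.$$

*Proof.* Rescale $\lambda$ and all $s_i$ so that $\kappa=1$. Then $n=\lambda+d_1$. Write $\xi\prec c$ if, for each fixed $r$, the $L^r$ norm of $\xi$ is $O(c)$ for large $n$, with constants depending only on $r,\alpha,\delta$. Only finitely many $r$ will be used. Let $\mathbf G_i$ be $\mathbf G$ with predictor $i$ removed, and put
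$$\mathbf y_{-i}=\mathbf y-\theta_i\mathbf z_i,\qquad\gamma_i=\mathbf z_i^\top\mathbf G_i\mathbf z_i,\qquad w_i=\mathbf z_i^\top\mathbf G_i\mathbf y_{-i}.$$

*Step 1: moment bounds.* We claim that
$$\|\mathbf G\|\le\|\mathbf G_i\|\prec1/n,\qquad\gamma_i\prec1,\qquad w_i\prec n^{-1/2},\qquad1/\gamma_i\prec1. \tag{2}$$
The first bound is immediate if $\lambda\ge\delta n/4$. Otherwise
$$\sum_j\min(1,2s_j)\ge2d_1-d_2\ge(1+\delta/2)n .$$
Removing one term costs at most $1$, so Lemma 1 applies with $t=1/2$. The next two bounds follow because $\mathbf z_i$ is independent of $(\mathbf G_i,\mathbf y_{-i})$.

For the last bound, call $j$ large if $s_j>4/\delta$, and small otherwise. There are at most $(1+\delta/4)^2d_2\le(1-\delta/2)n$ large indices, and the small $s_j$ sum to at most $(1+4/\delta)n$. Project $\mathbf z_i$ onto the orthogonal complement of the large $\mathbf z_j$, $j\ne i$, and normalize to get a unit vector $\mathbf u$. Then $(\mathbf u^\top\mathbf z_i)^2$ is chi-squared with at least $\delta n/2$ degrees of freedom. By Cauchy–Schwarz,
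$$\frac1{\gamma_i}\le\frac{\mathbf u^\top\mathbf G_i^{-1}\mathbf u}{(\mathbf u^\top\mathbf z_i)^2}=\frac{\lambda+\sum_{j\ne i\text{ small}}s_j(\mathbf u^\top\mathbf z_j)^2}{(\mathbf u^\top\mathbf z_i)^2}\prec1 .$$

*Step 2: $\gamma_i$ is close to $1$.* Let $\ell_i=s_i\mathbf z_i^\top\mathbf G\mathbf z_i=s_i\gamma_i/(1+s_i\gamma_i)$, so that $\ell_i\le a_i\max(1,\gamma_i)$. The Sherman–Morrison formula gives
$$0\le\operatorname{Tr}\mathbf G_i-\operatorname{Tr}\mathbf G\le\|\mathbf G_i\|\,\ell_i\prec a_i/n .$$
By the Efron–Stein inequality, $\operatorname{Var}(\operatorname{Tr}\mathbf G)=O(1/n)$. Given $\mathbf G_i$, the variable $\gamma_i$ has mean $\operatorname{Tr}\mathbf G_i$ and variance $2\operatorname{Tr}\mathbf G_i^2$. With $g=\mathbb E\operatorname{Tr}\mathbf G$, it follows that $\mathbb E(\gamma_i-g)^2=O(1/n)$. By (2), $g$ lies between two positive constants.

Let $F(t)=\lambda t+\sum_is_it/(1+s_it)$, so that $F(1)=n$. We have
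$$n=\lambda\operatorname{Tr}\mathbf G+\sum_i\ell_i,\qquad\Big|\ell_i-\frac{s_ig}{1+s_ig}\Big|\le Ca_i|\gamma_i-g| .$$
Taking expectations gives $F(g)=F(1)+O(\sqrt n)$. Moreover $F'(t)\ge F'(1)/\max(1,t)^2$ and $F'(1)=n-d_2\ge\delta n$. Hence $g=1+O(n^{-1/2})$ and
$$\mathbb E(\gamma_i-1)^2=O(1/n). \tag{3}$$

*Step 3: the error in each coordinate.* Again by Sherman–Morrison,
$$e_i:=\hat\theta_i-\theta_i=\frac{s_iw_i-\theta_i}{1+s_i\gamma_i}=f_i\big(a_iw_i-(1-a_i)\theta_i\big),\qquad f_i=\frac{1+s_i}{1+s_i\gamma_i}. \tag{4}$$
Here $|f_i-1|\le|\gamma_i-1|/\gamma_i$ and $\mathbb Ew_i=0$. By (2), (3) and Hölder's inequality, $e_i\prec|\theta_i|+a_in^{-1/2}$ and
$$\mathbb Ee_i^2=(1-a_i)^2\theta_i^2+a_i^2\,\mathbb E\|\mathbf G_i\mathbf y_{-i}\|^2+O\big(n^{-1/2}(\theta_i^2+a_i^2/n)\big).$$
The identity $\mathbf G\mathbf y=\mathbf G_i\mathbf y_{-i}-e_i\mathbf G_i\mathbf z_i$ gives
$$\mathbb E\|\mathbf G_i\mathbf y_{-i}\|^2=\mathbb E\|\mathbf G\mathbf y\|^2+O\big((|\theta_i|+n^{-1/2})/n\big).$$
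Summing over $i$ and using $\sum_ia_i^2|\theta_i|\le\sqrt{\alpha n}$, we get
$$R_n(\lambda)=b+d_2\,\mathbb E\|\mathbf G\mathbf y\|^2+O(n^{-1/2}). \tag{5}$$

*Step 4: differentiation.* For penalties in $J=[\lambda,\lambda+n]$, the hypothesis on $d_2$ persists and $1\le\kappa\le1+1/\delta$. The preceding estimates, rescaled, therefore hold uniformly on $J$. Taylor's formula with step $n\sqrt\eta$ gives the following rule for $\eta\le1$:
$$\phi=O(\eta)\ \text{ and }\ \phi''=O(n^{-2})\ \text{ on }J\quad\Longrightarrow\quad n\phi'(\lambda)=O(\sqrt\eta). \tag{6}$$

Let $Q=\mathbb E\,\mathbf y^\top\mathbf G\mathbf y$. By sign symmetry and Step 2, on $J$ we have
$$Q=\mathbb E\operatorname{Tr}\mathbf G+\sum_i\theta_i^2\,\mathbb E\frac{\gamma_i}{1+s_i\gamma_i}=\bar Q+O(n^{-1/2}),\qquad\bar Q=\frac1\kappa+\sum_i\frac{\theta_i^2}{\kappa+s_i}.$$
Both $Q''=2\,\mathbb E\,\mathbf y^\top\mathbf G^3\mathbf y$ and $\bar Q''$ are $O(n^{-2})$. By (6),
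$$\mathbb E\|\mathbf G\mathbf y\|^2=-Q'(\lambda)=\frac{b}{n-d_2}+O(n^{-5/4}).$$
Together with (5), this gives $R_n=\bar R_n+O(n^{-1/4})$ at every admissible penalty, and in particular on $J$.

Finally, for $k\le2$ we have $\partial_\lambda^kw_i\prec n^{-k-1/2}$ and $|\partial_\lambda^k\gamma_i|\le k!\,\|\mathbf G_i\|^k\gamma_i$. Differentiating (4) gives $n^k\partial_\lambda^ke_i\prec|\theta_i|+a_in^{-1/2}$. Thus $R_n''=O(n^{-2})$ on $J$. The same holds for $\bar R_n''$ by direct differentiation, and a second use of (6) completes the proof. ∎

The hypothesis on $d_2$ holds automatically at the sample sizes that concern us.

**Lemma 3.** *Let $\delta=1/(2+2\alpha)$. If $n\in\mathcal Z$ and $n_0(\alpha)\le n<p$, then $v_n\le1-\delta$.*

*Proof.* Otherwise some $\lambda>0$ has $d_2(\kappa(n,\lambda))=(1-\delta)n$. Keeping only the contribution of the noise,
$$R_n(0)\ge1+\mathbb E\operatorname{Tr}(\mathbf H\mathbf K^{-2})\ge1+\mathbb E\operatorname{Tr}(\mathbf H\mathbf G^2).$$
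The right side is the risk at $\lambda$ of the model with no signal. By Lemma 2 it equals $2+2\alpha+O(n^{-1/8})$. But $n\in\mathcal Z$ implies $R_n(0)\le R_n(\infty)=1+\alpha$. ∎

### 2.4 How long over-regularization can last

**Theorem 1.** *For each $\alpha>0$ there are $C$ and $n_0$ with the following property. If a Gaussian model with signal variance $\alpha$ has $\{m,\dots,N\}\subseteq\mathcal Z$, where $n_0\le m\le N<p$, then*
$$\frac{\Lambda_m}{\Lambda_N}\le1+\alpha+Cm^{-1/8}.$$
*Conversely, for every $m$ and $\eta>0$, there are $N>m$ and a finite-dimensional Gaussian model with signal variance $\alpha$ such that the optimal penalty is negative at every $n\le N$ and $\Lambda_m/\Lambda_N>1+\alpha-\eta$.*

*Proof.* Let $D=\kappa\,d/d\kappa$, so that $Da_i=-a_i(1-a_i)$. Put
$$M(\kappa)=\kappa(d_1-d_2)=\sum_is_i(1-a_i)^2,\qquad\Psi=\log b-\log M .$$
Since $Dd_1=d_2-d_1$, we have $DM=-\kappa Dd_2$. At $\lambda=0$ we also have $d_1=n$ and $D\lambda=M=\Lambda_n(1-v_n)$. Therefore
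$$e^{\Psi(\kappa_n)}=\frac{\bar R_n(0)}{\Lambda_n},\qquad D\Psi(\kappa_n)=\frac{Db}{b}+\frac{Dd_2}{n-d_2}=M(\kappa_n)\frac{\bar R_n'(0)}{\bar R_n(0)}. \tag{7}$$
For $n\in\mathcal Z$ we have $R_n'(0)\ge0$. Lemmas 2 and 3 then give $D\Psi(\kappa_n)\ge-Cn^{-1/8}$.

Let $m\le n<N$, and write $a_i$ and $a_i'$ for the values at $\kappa_n$ and $\kappa_{n+1}$. Then
$$1=\sum_i(a_i'-a_i)=\Big(1-\frac{\kappa_{n+1}}{\kappa_n}\Big)\sum_ia_i'(1-a_i)\ge\Big(1-\frac{\kappa_{n+1}}{\kappa_n}\Big)\delta n,$$
so $0<\log(\kappa_n/\kappa_{n+1})\le C/n$. Also $D^2\Psi$ is bounded by an absolute constant, because $|D^k(1-a_i)^2|\le4(1-a_i)^2$ for $k=1,2$. Taylor's formula in $\log\kappa$ yields
$$\Psi(\kappa_{n+1})\le\Psi(\kappa_n)+Cn^{-9/8}.$$
Summing over $n$ and using (7),
$$\frac{\Lambda_m}{\Lambda_N}\le e^{Cm^{-1/8}}\,\frac{\bar R_m(0)}{\bar R_N(0)}.$$
Now $\bar R_N(0)\ge1$ and $\bar R_m(0)\le1+\alpha+Cm^{-1/8}$, which proves the bound.

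For the converse, apply Proposition 1 with $\tau=k/\alpha+1$. Take $k$ large, then $N$ large, then $q$ large. ∎

Equation (7) has a simple reading. If $n$ is treated as continuous, it is equivalent to
$$\bar R_n'(0)=-n\,\frac{d}{dn}\,\frac{\bar R_n(0)}{\Lambda_n}.$$
In the risk formula, a small negative penalty helps to first order exactly when more data reduce the test error proportionally faster than they reduce the implicit penalty. The test error cannot fall below the noise level, so this cannot continue for long.

### 2.5 A series test for a given covariance

We turn to infinite sets of sample sizes. If $p<\infty$, then for all large $n$ the squared bias is $O(\lambda^2)$ while the variance has negative slope at zero. So $\mathcal Z$ is finite, and we may assume $p=\infty$.

We first give two sufficient conditions for a negative penalty. Put $h(\kappa)=\sum_i\theta_i^2a_i(1-a_i)^2$, so that $Db=2h$.

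**Lemma 4.** *There are $A$ and $n_0$ depending only on $\alpha$, and an absolute constant $c_0\in(0,1)$, such that either condition below makes the optimal penalty negative at $n$:*

*(a) $n\ge n_0$ and $h(\kappa_n)\ge A(v_n+n^{-1/8})$;*

*(b) $(1+\alpha)\big(\sum_is_i^2+ns_{\max}^2\big)\le c_0\big(\sum_is_i\big)\big(\sum_i\theta_i^2s_i\big)$.*

*Proof.* (a) Write $h_n=h(\kappa_n)$. Since $h_n\le\alpha$, taking $A\ge2\alpha$ forces $v_n\le1/2$. Lemma 2 thus applies to all $\lambda\ge0$. For $\kappa\in[\kappa_n,2\kappa_n]$ we have $h(\kappa)\ge h_n/2$ and $Dd_2\ge-2nv_n$. Hence
$$(1-d_2/n)\,n\kappa\bar R_n'=D\bar R_n\ge h_n-8(1+\alpha)v_n .$$
For $\kappa\ge2\kappa_n$,
$$\bar R_n(\lambda)-\bar R_n(0)\ge b(2\kappa_n)-\frac{b(\kappa_n)}{1-v_n}\ge h_n\log2-2(1+\alpha)v_n .$$
For large $A$, both lower bounds exceed twice the error in Lemma 2. So $R_n'$ is bounded below by a positive number on the first range, and $R_n(\lambda)-R_n(0)$ is on the second.

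(b) Rescale so that $\sum_is_i=1$. The condition implies $ns_{\max}\le c_0$, and we take $c_0\le1/25$. Let $\mathbf u=\mathbf z_i/\|\mathbf z_i\|$. Jensen's inequality gives $\mathbf z_i^\top\mathbf G^2\mathbf z_i\ge\|\mathbf z_i\|^2/(\lambda+\mathbf u^\top\mathbf K\mathbf u)^2$. Applying Jensen's inequality again, under the measure with density $\|\mathbf z_i\|^2/n$, we get
$$\mathbb E\,\mathbf z_i^\top\mathbf G^2\mathbf z_i\ge\frac{n}{(\lambda+1+(n+2)s_i)^2}\ge\frac{n}{4(1+\lambda)^2}.$$

Lemma 1 with $k=25n$ and $t=1/k$ bounds the $L^6$ norm of $\|\mathbf G\|$ by $C/(1+\lambda)$. The Chevet–Gordon inequality (Halko et al., 2011, Proposition 10.1) gives $\mathbb E\|\mathbf H\|^{1/2}\le(\sum_is_i^2)^{1/2}+\sqrt n\,s_{\max}$. Since $\|\mathbf H\|^{1/2}$ is $s_{\max}$-Lipschitz in the $\mathbf z_i$, Gaussian concentration bounds the $L^4$ norm of $\|\mathbf H\|$ by $C(\sum_is_i^2+ns_{\max}^2)$. By (1) and Hölder's inequality,
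$$R_n'(\lambda)\ge\frac{n}{(1+\lambda)^2}\Big[\frac12\sum_i\theta_i^2s_i-C(1+\alpha)\Big(\sum_is_i^2+ns_{\max}^2\Big)\Big]$$
with an absolute constant $C$. The bracket is positive for small $c_0$. ∎

Call $[2^l,2^{l+1})$ the $l$-th *octave*. For a set $S$ of sample sizes, let $V_l(S)$ be the largest $v_n$ with $n\in S$ in that octave, or $0$ if there is no such $n$.

**Theorem 2.** *Fix a summable sequence of positive eigenvalues $s_1\ge s_2\ge\dots$.*

*(a) If $S\subseteq\mathcal Z$ for some signal of finite variance, then $\sum_lV_l(S)<\infty$.*

*(b) If $\sup_is_i/s_{i+1}<\infty$ and $\sum_lV_l(S)<\infty$, then for every $\alpha>0$ some signal of variance $\alpha$ makes the optimal penalty negative at all but finitely many $n\in S$.*

*(c) Always $\sum_lv_{2^l}=\infty$.*

*Proof.* (a) Let $m,n\in\mathcal Z$ be large, with $n\ge2m$. At sample size $n$, the penalty $\lambda=(n-m)\kappa_m$ has $\kappa(n,\lambda)=\kappa_m$. Using $\bar R_m(0)\ge1$,
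$$\bar R_n(\lambda)=\frac{b(\kappa_m)}{1-mv_m/n}\le\bar R_m(0)\,\frac{1-v_m}{1-v_m/2}\le\bar R_m(0)-\frac{v_m}2 .$$
Since $R_n(0)\le R_n(\lambda)$, Lemmas 2 and 3 give
$$R_n(0)\le R_m(0)-v_m/2+Cm^{-1/8}. \tag{8}$$
In each even octave that meets $S$, choose an element of $S$ maximizing $v_n$. Successive choices differ by a factor of at least $2$. Summing (8) along them shows that the even terms of the series have a finite sum. The odd terms are treated in the same way.

(c) For $m\le n$,
$$\Lambda_m-\Lambda_n=(\kappa_m-\kappa_n)\sum_ia_i(\kappa_m)a_i(\kappa_n)\le\frac nm\,v_n\Lambda_m. \tag{9}$$
In particular, $\Lambda_{2m}\ge(1-2v_{2m})\Lambda_m$. If $\sum_lv_{2^l}$ converged, the positive sequence $\Lambda_{2^l}$ would have a positive limit. But $\kappa_n\to0$, so $\Lambda_n=\sum_is_i(1-a_i)\to0$ by dominated convergence.

(b) For large $l$ we have $V_l(S)\le1/4$. By (9), every $n\in S$ in octave $l$ then has $\kappa_{2^l}/4\le\kappa_n\le\kappa_{2^l}$. By the ratio assumption, some eigenvalue $s_{i(l)}$ is within a fixed factor of $\kappa_{2^l}$. For this index, $a_i(1-a_i)^2\ge c>0$ at all these $\kappa_n$, with $c$ independent of $l$.

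For each $l\ge l_0$, add $A(V_l(S)+2^{-l/8})/c$ to $\theta_{i(l)}^2$. If $l_0$ is large, the total is at most $\alpha$, and we put the remainder on any coordinate. Lemma 4(a) applies to every $n\in S$ with $n\ge2^{l_0}$. ∎

For example, let $\nu>1$. For $s_i=i^{-\nu}$, comparison with integrals gives $v_n\asymp1$, so $\mathcal Z$ is finite for every signal. For the benign spectrum $s_i=i^{-1}\log^{-\nu}(i+1)$ of Bartlett et al. (2020), it gives $v_n\asymp1/\log n$. Up to finitely many elements, a set is then attainable exactly when the sum of $1/l$ over the octaves $l\ge1$ that it meets is finite.

### 2.6 The sample sizes at which the penalty can be negative

**Theorem 3.** *For an infinite set $S=\{n_1<n_2<\dots\}$ of sample sizes, the following are equivalent.*

*(i) Some Gaussian model has a non-positive optimal penalty at every $n\in S$.*

*(ii) $\sup_jn_{j+1}/n_j=\infty$.*

*(iii) For every $\alpha>0$, some Gaussian model with signal variance $\alpha$ has a negative optimal penalty at every $n\in S$.*

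*Proof.* Clearly (iii) implies (i).

Assume (i), and suppose that $n_{j+1}\le Ln_j$ for all $j$. For every large $l$ there is $n\in S$ with $2^l\le n\le L2^l$. Since $nv_n=d_2(\kappa_n)$ increases with $n$,
$$v_{2^l}\le Lv_n\le L\sum_{l\le l'\le l+\log_2L}V_{l'}(S).$$
This contradicts parts (a) and (c) of Theorem 2, so (ii) holds.

Now assume (ii). We add infinitely many blocks of random predictors, placing the size of each block inside a gap of $S$.

*The spectrum.* Put $\rho=c_0\alpha/(4+4\alpha)\le1/4$. Let $\eta\le1/8$ be small, let $l_0$ be large, and set $N_0=2^{l_0}$. By (ii), there are integers $k_1\ge N_0^2$ and $k_{j+1}\ge2k_j$ such that
$$S\cap[\eta2^{-j}k_j,\ 2^jk_j/\eta]=\varnothing\qquad(j\ge1).$$
Block $j$ consists of $k_j$ predictors of variance $2^{-j}/k_j$ and carries no signal. For each $l\ge l_0$, let $j(l)$ be the number of blocks with $k_j\le2^l$. Add one more predictor, called spike $l$, of variance $t_l=\rho\,2^{-j(l)-l}$. The total variance is finite.

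*Sample sizes $n\ge N_0$.* Let $n\in S$ lie in octave $l\ge l_0$. Put $j=j(l)$, $k_0=0$, and $\tau=2^{-j}$, which is the total variance of the blocks after the $j$-th. By the choice of the gaps,
$$k_j\le\eta2^{-j}n,\qquad n\le\eta2^{-j-1}k_{j+1}. \tag{10}$$
We claim that
$$\tau/(2n)\le\kappa_n\le2\tau/n. \tag{11}$$
At $\kappa=\tau/(2n)$, every eigenvalue in the later blocks is at most $\kappa$. These blocks alone give $d_1\ge\tau/(2\kappa)=n$, which proves the lower bound.

For any $\kappa\ge\tau/(2n)$, the first $j$ blocks contribute at most $2k_j\le n/4$ to $d_1$. The spikes contribute at most $l+\sum_{l'>l}t_{l'}/\kappa\le l+1\le n/4$. At $\kappa=2\tau/n$ the later blocks contribute at most $n/2$, which proves the upper bound.

At $\kappa_n$, the later blocks have $a_i\le n/k_{j+1}$. Hence $v_n\le(2k_j+l+1)/n+n/k_{j+1}$, and
$$v_n+n^{-1/8}\le2\omega_l,\qquad\text{where }\ \omega_l=\frac{k_j}{2^l}+\frac{2^l}{k_{j+1}}+2^{-l/8}.$$
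By (11), $t_l/\kappa_n\in[\rho/2,4\rho]$, so spike $l$ has $a(1-a)^2\ge\rho/16$. We give spike $l$ the signal variance $32A\omega_l/\rho$ whenever octave $l$ meets $S$. Lemma 4(a) then applies to every $n\in S$ with $n\ge N_0$.

For fixed $j$, the first two terms of $\omega_l$ are geometric in $l$. By (10), the sum of $\omega_l$ over the octaves $l\ge l_0$ that meet $S$ is at most $6\eta+13\cdot2^{-l_0/8}$. For small $\eta$ and large $l_0$, we have therefore used signal variance at most $\alpha/2$. We put the remainder on spike $l_0$.

*Sample sizes $n<N_0$.* For $N_0\ge2/\rho^2$ we have $s_{\max}=t_{l_0}=\rho/N_0$ and $\sum_is_i^2\le2/N_0^2$. Thus
$$\sum_is_i^2+ns_{\max}^2\le\frac{2\rho^2}{N_0},\qquad\sum_is_i\ge1,\qquad\sum_i\theta_i^2s_i\ge\frac{\alpha\rho}{2N_0}.$$
By the choice of $\rho$, Lemma 4(b) applies. This proves (iii). ∎

Taking $S=\mathcal Z$ shows that, in every Gaussian model and for every $L$, a positive penalty strictly beats interpolation throughout infinitely many ranges $[n,Ln]$. In particular, $\mathcal Z$ has lower density zero. It can nevertheless have logarithmic density one: let $S$ contain all integers outside the intervals $[2^{j^2},j2^{j^2}]$, $j\ge2$.

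### 2.7 Permanent over-regularization with non-Gaussian predictors

**Theorem 4.** *There is a linear model with bounded, centered predictors in $\ell^2$, signal variance $10$, and independent standard Gaussian noise, whose optimal penalty is negative at every $n\ge1$.*

*Proof.* Draw a group $j\ge1$ with probability $2^{-j}$, and then a cell $c$ uniformly from $\{1,\dots,N_j\}$. With orthonormal vectors $\mathbf e_{jc}$, set
$$\mathbf x=\sqrt{t_j}\,(\mathbf e_{j0}+\mathbf e_{jc}),\qquad y=\sqrt{10}+\varepsilon .$$
The numbers $N_j\ge20$ and $t_j\le1$ will be chosen below. The model is linear, with coefficient $\sqrt{10/t_j}$ on $\mathbf e_{j0}$. Multiplying $(\mathbf x,y)$ by a random sign centers it and changes neither the estimator nor the risk. Different groups are orthogonal, so
$$R_n(\lambda)=1+\sum_j2^{-j}r_{j,n}(\lambda/t_j),$$
where the function $r_{j,n}$ depends on $N_j$ but not on the scales $t_j$. We use three properties of it.

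(A) Condition on the number of training points in the group and on the coincidences among their cells and the test cell. The excess risk is then a rational function of $\mu=\lambda/t_j$ that tends to $10$ at infinity. Its poles lie in $(-\infty,-1]$, because the non-zero eigenvalues of the group's Gram matrix are at least $t_j$. There are finitely many patterns, so $r_{j,n}$ is Lipschitz on $[0,\infty)$ and tends to $10$.

(B) Suppose that $k$ cells are occupied and $\mu=0$. The prediction in an occupied cell is its mean response. In any other cell it is the sum of these $k$ means divided by $k+1$. Hence $r_{j,n}(0)\le1+10\,\mathbb E(k+1)^{-2}$. This is at most $3/2$ for all large $n$, uniformly in $N_j\ge20$. For fixed $N_j$, also $r_{j,n}(0)\to0$ as $n\to\infty$.

(C) Suppose that the group contains $m\ge1$ training points. If there are no coincidences, the excess risk and its derivative in $\mu$ are
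$$\frac{10(1+\mu)^2+m}{(m+1+\mu)^2}\qquad\text{and}\qquad\frac{2m(9+10\mu)}{(m+1+\mu)^3}.$$
By (A), every other pattern has derivative $O((2+\mu)^{-2})$ on $[-1/2,\infty)$. The probability of these patterns vanishes as $N_j\to\infty$. So, given $T$, a large $N_j$ makes the derivative conditional on $m$ at least a positive multiple of $(2+\mu)^{-2}$, for all $1\le m<T$ and $\mu\ge-1/2$.

*Choice of the sizes.* Put $T_0=1$. Given $N_1,\dots,N_{J-1}$, use (B) to choose $T_J>T_{J-1}$ such that for all $n\ge T_J$,
$$r_{J,n}(0)\le\tfrac32,\qquad r_{J+1,n}(0)\le\tfrac32,\qquad\sum_{j<J}2^{-j}r_{j,n}(0)\le2^{-J-1}.$$
Then choose $N_J$ by (C) with $T=T_J$. For $T_J\le n<T_{J+1}$, every $r_{j,n}$ with $j>J$ has positive derivative. This settles all $n<T_1$. For $J\ge1$, groups $1,\dots,J$ together can gain at most $4\cdot2^{-J-1}$ from any penalty.

*Choice of the scales.* Put $t_1=1$, and suppose that $t_1,\dots,t_J$ are given. Choose $\mu_J$ with $r_{J+1,n}(\mu_J)\ge9$ for the finitely many $n\in[T_J,T_{J+1})$. If $\lambda\ge\mu_Jt_{J+1}$, group $J+1$ loses at least $7.5\cdot2^{-J-1}$, which exceeds the possible gain.

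If $0\le\lambda\le\mu_Jt_{J+1}$, the contribution of group $J+1$ has slope at least $c_J/t_{J+1}$, where $c_J>0$ does not depend on $t_{J+1}$. Choose $t_{J+1}$ so small that this exceeds the combined Lipschitz constant of groups $1,\dots,J$ for all these $n$. The optimal penalty is then negative throughout $[T_J,T_{J+1})$. ∎

Here the clipped penalty $-\min\{t,\min_i\|\mathbf x_i\|^2/4\}$ beats zero for small $t>0$. It lowers the combined risk of groups $1,\dots,J+1$ to first order in $t$. It also keeps $\mu\ge-1/2$ in every occupied group, so by (C) it does not hurt the later groups.

## 3 Discussion

#### Summary and related work

For Gaussian predictors and fixed noise, the negative penalties of Kobak et al. (2020) can return infinitely often, but they must be interrupted by ranges of sample sizes that are arbitrarily long on a logarithmic scale. Theorem 3 shows that nothing else restricts the sets on which one can require them. Augmentation by random predictors gives both extremal constructions. One block attains the constant in Theorem 1, and infinitely many blocks give Theorem 3.

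Two ingredients come from earlier work on the risk formula. The derivative in (7) is the one that underlies the alignment conditions of Wu and Xu (2020) and Patil et al. (2024). We read it as a derivative in the sample size and integrate it. The matching of a penalty at one sample size with zero penalty at a smaller one appears in Patil and Du (2023), who use it to prove that the optimally tuned limiting risk is monotone. Inequality (8) is a quantitative version of that comparison.

#### Finite total variance vs. an explicit penalty

In the limit $q\to\infty$, random predictors become an exact ridge penalty, which does not weaken as $n$ grows. A fixed model with finite total variance behaves differently, because $\Lambda_n\to0$. By (9), $\Lambda_n$ can fall only while $v_n$ is appreciable. By (8), interpolation can remain optimal during such a fall only if its risk decreases by a comparable amount. The total decrease available is finite.

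#### Limitations

Our infinite-dimensional constructions control the variance of the signal but not the Euclidean norm of its coefficients. Theorems 2 and 3 concern the sign of the optimal penalty, and the gain from tuning may be small. Theorem 4 uses ever rarer groups of ever shorter data points. We do not know which conditions weaker than Gaussianity exclude such behaviour.

## References

Bartlett, P. L., Long, P. M., Lugosi, G., and Tsigler, A. (2020). Benign overfitting in linear regression. *PNAS*, 117.

Cheng, C., and Montanari, A. (2024). Dimension free ridge regression. *Annals of Statistics*, 52. arXiv:2210.08571.

Halko, N., Martinsson, P.-G., and Tropp, J. A. (2011). Finding structure with randomness. *SIAM Review*, 53.

Hastie, T., Montanari, A., Rosset, S., and Tibshirani, R. J. (2022). Surprises in high-dimensional ridgeless least squares interpolation. *Annals of Statistics*, 50.

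Hoerl, A. E., and Kennard, R. W. (1970). Ridge regression: biased estimation for nonorthogonal problems. *Technometrics*, 12.

Kobak, D., Lomond, J., and Sanchez, B. (2020). The optimal ridge penalty for real-world high-dimensional data can be zero or negative due to the implicit ridge regularization. *JMLR*, 21. arXiv:1805.10939.

Misiakiewicz, T., and Saeed, B. (2024). A non-asymptotic theory of kernel ridge regression: deterministic equivalents, test error, and GCV estimator. arXiv:2403.08938.

Patil, P., and Du, J.-H. (2023). Generalized equivalences between subsampling and ridge regularization. arXiv:2305.18496.

Patil, P., Du, J.-H., and Tibshirani, R. J. (2024). Optimal ridge regularization for out-of-distribution prediction. arXiv:2404.01233.

Richards, D., Mourtada, J., and Rosasco, L. (2021). Asymptotics of ridge(less) regression under general source condition. *AISTATS*. arXiv:2006.06386.

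Simon, J. B., Karkada, D., Ghosh, N., and Belkin, M. (2024). More is better in modern machine learning: when infinite overparameterization is optimal and overfitting is obligatory. *ICLR*. arXiv:2311.14646.

Tsigler, A., and Bartlett, P. L. (2023). Benign overfitting in ridge regression. *JMLR*, 24. arXiv:2009.14286.

Wu, D., and Xu, J. (2020). On the optimal weighted $\ell_2$ regularization in overparameterized linear regression. *NeurIPS*. arXiv:2006.05800.
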